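\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[On the Jacobian criterion in Banach spaces]{On the Jacobian criterion for functional dependence in Banach spaces without constant rank condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the Denjoy--Carleman classes in which finitely many functions on a Banach space, with everywhere linearly dependent derivatives, must be locally functionally dependent. The real-analytic class is one of them. For two functions the exact condition is quasianalyticity. For three or more it is strictly stronger: the sums of the Denjoy--Carleman series from $n$ to $e^n$ must not tend to zero.
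\end{abstract}
\maketitle

\section*{Introduction}

The vanishing of Jacobians is the classical test for functional dependence. Let $U$ be an open subset of a real Banach space $E$ and let $f=(f_1,\dots,f_\kappa):U\to\R^\kappa$ satisfy
\begin{equation}\label{rank}
\rank Df(x)\le r<\kappa\qquad\text{for all }x\in U.
\end{equation}
We ask how regular $f$ must be for \eqref{rank} to force, near each point, a relation $F(f_1,\dots,f_\kappa)=0$ with $F^{-1}(0)$ nowhere dense.

In finite dimension $C^\infty$ regularity is enough, by the theorems of Brown \cite{Brown} and Sard, while $C^1$ is not \cite{Kaufman}. See \cite{Bates92} for sharp H\"older conditions.

Functional dependence in Banach spaces was studied by Bednarczuk, Le\'sniewski and Rutkowski \cite{BLR}, as a tool for proving the Abadie condition. They obtain a relation when the rank is constant. Without that assumption they show that a relation implies linear dependence of the derivatives, and they quote a converse only for mappings $\R^\kappa\to\R^\kappa$.

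In infinite dimension the usual proof of the converse is not available, since Sard's theorem fails even for cubic polynomials on $\ell_2$ (see \cite{Kupka,LRT}). The Sard theorems of Lerario, Rizzi and Tiberio \cite{LRT}, which extend work of Yomdin, require fast approximation by mappings of finitely many variables. Moreover, Bates \cite{Bates93} mapped every separable infinite-dimensional Banach space onto $\R^2$ by a $C^\infty$ mapping of rank at most one.

We answer the question in the scale of Denjoy--Carleman classes $C^M$, given by the local bounds $\|D^kf\|\le A^{k+1}k!\,M_k$, where $\lambda_k:=M_k/M_{k-1}$ is nondecreasing. Two conditions appear. The first is quasianalyticity,
\begin{equation}\tag{Q}\label{Q}
\sum_{k\ge1}\frac1{k\lambda_k}=\infty ,
\end{equation}
and the second is the strictly stronger condition
\begin{equation}\tag{T}\label{T}
\limsup_{n\to\infty}\ \sum_{n\le k\le e^n}\frac1{k\lambda_k}>0 .
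\end{equation}
The analytic class and all of Denjoy's iterated-logarithm classes satisfy \eqref{T}.

Our principal results are Theorems \ref{thm:main} and \ref{thm:counter}. Under \eqref{T}, a $C^M$ mapping satisfying \eqref{rank} sends small balls to sets whose closures have Hausdorff dimension at most $r$, with no assumption on $E$. If \eqref{T} fails, there is a $C^M$ mapping of rank at most two on the ball of $\ell_2$ such that the image of every neighbourhood of $0$ is dense in a neighbourhood of $f(0)$. For rank one the threshold is \eqref{Q} instead (Theorems \ref{thm:one} and \ref{thm:counter}). We have not found the positive results in the literature even for analytic mappings.

Several tools are borrowed. Auxiliary polynomials are used as in Diophantine geometry \cite{BP} and in the work of Coman, Levenberg and Poletsky on quasianalytic graphs \cite{CLP}. The covering argument is of Vitushkin's type (see \cite{FY}). Trading order of smallness for distance is Bang's idea \cite{Bang,NSV}. Exact continuation of relations along quasianalytic mappings in finite dimension was developed in \cite{BBB}. Belotto da Silva and Kiro \cite{BK} use holomorphic approximants and Gaussian smoothing of cutoffs to find a different threshold inside the quasianalytic range, for division.

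The text is arranged as follows. Section \ref{s:pre} fixes notation. In Section \ref{s:aux} we construct auxiliary polynomials with bounds independent of $E$. Section \ref{s:prop} contains the key Proposition \ref{prop:compare}: two pieces of the image that are moderately close are in fact exponentially close. Section \ref{s:main} gives the dimension bound, Section \ref{s:one} treats rank one, and Section \ref{s:counter} contains the counterexamples. The criterion itself is stated in Section \ref{s:crit}.

\section{Preliminary facts}\label{s:pre}

We write $B$ for the open unit ball, $|\cdot|$ for the maximum norm on $\R^n$ and $\C^n$, and $|S|$ for Lebesgue measure. Positive constants $c,C$ may change from line to line.

\begin{definition}[{\cite[Section 6.1]{BLR}}]\label{def:dep}
Functions $f_1,\dots,f_\kappa$ are functionally dependent at $x_0$ if there is a $C^1$ function $F$, defined near $f(x_0)$ and with nowhere dense zero set, such that $F\circ f=0$ near $x_0$.
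\end{definition}

A \emph{weight} is a sequence $M_k=\lambda_1\cdots\lambda_k$, $M_0=1$, with $1\le\lambda_1\le\lambda_2\le\cdots$. A smooth mapping $g$ has the \emph{bound $(c,A)$ at $x$} if
\[
\|D^kg(x)\|\le cA^kk!\,M_k\qquad(k\ge0).
\]
It is of \emph{class $C^M$} if every point has a neighbourhood on which one such bound holds. Bounded $(\lambda_k)$ give the real-analytic class.

The Leibniz and Fa\`a di Bruno formulas, together with $M_jM_k\le M_{j+k}$ and $M_jM_{k_1}\cdots M_{k_j}\le M_1^jM_{k_1+\dots+k_j}$ for $k_i\ge1$, give the following.

\begin{fact}\label{f:calc}
The product of functions with bounds $(c,A)$ and $(c',A)$ has the bound $(cc',2A)$. If $z$ has the bound $(c',A')$ at $x$ and $G$ has the bound $(c,A)$ at $z(x)$, then $G\circ z$ has the bound $(c,A'')$ at $x$, where $A''$ depends only on $A,A',c',M_1$.
\end{fact}

\begin{fact}[see \cite{BM,RSW}]\label{f:qa}
Assume \eqref{Q}. Let $\mathcal Q$ be the union over $p\ge0$ of the classes of functions of one variable given by the weights $(M_{k+p}/M_p)_k$. A function of class $\mathcal Q$ on an interval which is flat at one point vanishes identically. Germs of class $\mathcal Q$ are stable under differentiation, composition, inversion of diffeomorphisms, and division by $t$ of germs vanishing at $0$.
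\end{fact}

\begin{fact}[{\cite[Proposition 4.2]{BLR}}]\label{f:rank}
Let a $C^1$ mapping $f$ have constant rank $r$ near $x_*$, and let $\hat f=(f_1,\dots,f_r)$ have rank $r$ at $x_*$. Then $f=G\circ\hat f$ near $x_*$ for some $C^1$ mapping $G$.
\end{fact}

\begin{fact}\label{f:poly}
\textup{(a) (Remez inequality \cite{BG})} If $P$ is a real polynomial of degree at most $D$, $Q\subset\R^n$ is a cube and $S\subset Q$ has positive measure, then $\sup_Q|P|\le(4n|Q|/|S|)^D\sup_S|P|$.

\textup{(b) (\cite{Milnor})} A subset of $\R^n$ defined by nonstrict polynomial inequalities whose degrees add up to $D$ has at most $(D+2)^n$ connected components.
\end{fact}

Condition \eqref{T} will be used in the following form.

\begin{lemma}\label{l:window}
If \eqref{T} holds, there are $c_0>0$ and a sequence of pairs of integers $a\le b$ along which $a\to\infty$,
\begin{equation}\label{window}
\sum_{k=a}^b\frac1{k\lambda_k}\ge c_0\qquad\text{and}\qquad\lambda_b=a^{o(1)}.
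\end{equation}
\end{lemma}

\begin{proof}
For some $c_0>0$ and infinitely many $n$, the sum over $[n,e^n]$ is at least $4c_0$. Split this range at $\lfloor\exp(\log^2n)\rfloor$. One part $[a,b']$ carries a sum at least $2c_0$, and for either part $\log\log b'=o(\log a)$. The indices $k\ge a$ with $\lambda_k>\log^2k$ contribute $o(1)$. So we may take for $b$ the largest $k\in[a,b']$ with $\lambda_k\le\log^2k$.
\end{proof}

\section{Auxiliary polynomials}\label{s:aux}

Here we show that the cost of making $P\circ g$ vanish to high order depends only on the rank of $g$. We then cover the resulting sublevel sets.

\begin{lemma}\label{l:siegel}
Let $g$ be a smooth mapping into $\R^{r+1}$, $r\ge1$, of rank at most $r$ near $x\in E$. Let $N\ge1$ and $d=\lfloor N^{r/(r+1)}\rfloor$. There is a real polynomial $P$ such that
\begin{equation}\label{normal}
P\text{ has degree at most $d$ in each variable},\qquad\max_{[-1,1]^{r+1}}|P|=1,
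\end{equation}
and $D^j(P\circ g)(x)=0$ for all $j<N$.
\end{lemma}

\begin{proof}
Let $\mathcal I_j$ be the space of polynomials $P$ such that the derivatives of $P\circ g$ of order less than $j$ vanish at $x$. We claim that $\dim\mathcal I_j/\mathcal I_{j+1}\le(j+1)^{r-1}$. Then $\mathcal I_N$ has codimension at most $N^r<(d+1)^{r+1}$, and the lemma follows.

The claim is clear for $j=0$. Let $j\ge1$ and let $P_1,\dots,P_s\in\mathcal I_j$ be independent modulo $\mathcal I_{j+1}$. The $j$-homogeneous polynomials
\[
q_i(h)=\lim_{t\to0}t^{-j}P_i(g(x+th))
\]
are linearly independent on $E$, hence on some finite-dimensional subspace $X$. On $X$ the convergence is locally $C^1$, so $q=(q_1,\dots,q_s)|_X$ has rank at most $r$.

Choose $h\in X$ at which this rank is maximal and $q(h)\ne0$. Since $Dq(h)h=jq(h)\neq0$, the kernel of $Dq(h)$ has a complement $Y\subset X$ containing $h$, and $\dim Y\le r$. By the rank theorem, $q$ maps a neighbourhood of $h$ in $X$ into $q(Y)$. A linear combination of the $q_i$ vanishing on $Y$ therefore vanishes near $h$, hence on $X$. So the $q_i$ are independent on $Y$, and $s\le\binom{j+r-1}{r-1}\le(j+1)^{r-1}$.
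\end{proof}

By Bernstein's inequality in each variable, \eqref{normal} implies $|P|\le3^{(r+1)d}$ on the complex unit polydisc. Hence $P$ is $C^d$-Lipschitz on the polydisc of radius $1/2$.

From now on $I$ denotes a subset of $\{1,\dots,\kappa\}$ with $r+1$ elements, and $y_I=(y_i)_{i\in I}$.

\begin{lemma}\label{l:cover}
There is $C=C(\kappa)$ with the following property. Let the polynomials $P_I$ satisfy \eqref{normal}, and suppose that $\varepsilon:=C\exp(-h/((r+1)^2d))\le1$. Then
\[
Z=\{y\in[-1,1]^\kappa\mid |P_I(y_I)|\le e^{-h}\text{ for all }I\}
\]
can be covered by $Cd^\kappa\varepsilon^{-r}$ cubes of side $\varepsilon$.
\end{lemma}

\begin{proof}
By Fact \ref{f:poly}(a), for large $C$ the measures of the projections $Z_I$ add up to less than $\varepsilon^{r+1}$. Averaging over translations, we find a cubical grid of mesh $\varepsilon$ whose faces of codimension $r+1$ miss $Z$.

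In a closed cube of the grid meeting $Z$, take a face of least dimension meeting $Z$ (possibly the cube itself). Its codimension is at most $r$ and its relative boundary misses $Z$. So it contains a component of $Z\cap\Pi$, where $\Pi$ is its affine hull. There are $O(\varepsilon^{-r})$ possible $\Pi$, each giving $O(d^\kappa)$ components by Fact \ref{f:poly}(b). Each component lies in at most $2^\kappa$ cubes.
\end{proof}

\section{Propagation of smallness}\label{s:prop}

In this section we carry the relation of Fact \ref{f:rank}, approximately, past the points where the rank drops. We begin with a two-constants estimate that tolerates holes in the domain.

\begin{lemma}\label{l:two}
There is an absolute constant $\theta\in(0,1/2]$ with the following property. Let $\varepsilon,\eta\in(0,1)$, let $J$ be holomorphic in the unit disc with $|J|\le1$, and put $\Omega=\{|J|>\eta\}$. Let $\Delta:\Omega\to\C^n$ be holomorphic with $|\Delta|\le1$. Suppose that $|\Delta|\le\varepsilon$ on a compact set $S\subset\Omega\cap[-\frac12,0]$ with $|S|\ge\frac18$. Then
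\[
|\Delta(\zeta)|\le\varepsilon^\theta\qquad\text{whenever }|\zeta|\le\tfrac12\text{ and }|J(\zeta)|\ge\eta^\theta .
\]
\end{lemma}

\begin{proof}
The function $h(\zeta)=c\int_S\log\bigl|\frac{1-t\zeta}{\zeta-t}\bigr|\,dt$ is continuous on the closed disc, harmonic off $S$ and zero on the circle. For suitable absolute constants $c,\theta$ we have $h\le1$ everywhere and $h\ge2\theta$ for $|\zeta|\le\frac12$. The function
\[
\frac{\log|\Delta|}{\log(1/\varepsilon)}+h-\frac{\log|J|}{\log\eta}
\]
is subharmonic on $\Omega\setminus S$. Its upper limits on $S$, on $\{|J|=\eta\}$ and on the circle are nonpositive. Hence it is nonpositive, which gives the estimate.
\end{proof}

\subsection*{Setting}
Assume \eqref{T} and $\lambda_k\to\infty$. With $c_0$ from Lemma \ref{l:window}, put $q=\lceil4/\theta\rceil$ and $\beta=\min\{1,c_0/q\}/200$. Let $f:2B\to\R^\kappa$ have the bound $(\frac14,\beta)$ everywhere. Let $r\ge1$ be the maximal rank of $f$ on $B$, attained at $x_*\in B$. A hat denotes the first $r$ coordinates. After reordering the coordinates, we can choose $Ls=\sum_{i=1}^rs_ie_i$, with $e_i\in E$ and $\sum\|e_i\|\le1$, such that $D\hat f(x_*)L$ is invertible. For $x\in B$ put
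\[
\Phi_x(t,s)=f\bigl(x_*+t(x-x_*)+Ls\bigr),\qquad J_x(t)=\det\partial_s\hat\Phi_x(t,0).
\]
Constants may depend on $f$, $M$, $x_*$, $L$, but not on the variable points of $B$.

Put $y_k=1/(100\beta\lambda_k)$, so that $\beta^jM_j(12y_k)^j\le8^{-j}$ for $j\le k$. Taylor's formula then gives the following.

\begin{fact}\label{f:taylor}
Let $12y_k\le1$, $p\in B$ and $\sum_i\|h_i\|\le3y_k$. The Taylor polynomial of degree $k-1$ at $0$ of $\xi\mapsto f(p+\sum_i\xi_ih_i)$ is bounded by $\frac12$ for complex $|\xi|\le4$. For real $|\xi|\le4$ it approximates this mapping and its first partial derivatives within $4^{-k}$.
\end{fact}

\begin{lemma}\label{l:good}
There is $m\ge1$ such that, for all small $\tau>0$ and all $x\in B$, the set $\Gamma_x=\{t\in[0,1]\mid|J_x(t)|\ge\tau^m\}$ fills at least a quarter of each subinterval of $[0,1]$ of length at least $\tau$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $|J_x^{(k)}|\le C^{k+1}k!\,M_{k+1}$, and $J_x(0)\ne0$ does not depend on $x$. So the closure of $\{J_x\}$ in $C^\infty[0,1]$ is compact, and by Fact \ref{f:qa} none of its members is flat anywhere. By compactness there is $l$ with $\max_{j\le l}|J_x^{(j)}(t)|\ge c$ for all $x,t$.

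On an interval of length $\tau$, the Taylor polynomial of $J_x$ of degree $l$ at an endpoint thus has maximum modulus at least $c\tau^l$. By Fact \ref{f:poly}(a) its modulus is at least $c'\tau^l$ on half of the interval, while the remainder is $O(\tau^{l+1})$. With $m=l+1$, the set $\Gamma_x$ therefore fills half of every interval of length $\tau$. Disjoint such intervals fill half of any longer one.
\end{proof}

For a pair $(a,b)$ from Lemma \ref{l:window} put
\[
\tau=1/\lambda_b,\qquad\eta=\tau^{(r+m)/\theta},\qquad\sigma=\tfrac12\eta^{5/\theta}.
\]
These numbers tend to $0$, but by \eqref{window} all three are $a^{-o(1)}$. Hence, for $k\ge a$, the number $e^{-ck}$ is eventually smaller than any fixed power of them. Also $y_k\ge2\tau$ for $k\le b$.

\begin{proposition}\label{prop:compare}
Let $a$ be large and let $x,z\in B$ satisfy
\begin{equation}\label{close}
|\Phi_x(t,0)-\Phi_z(t,0)|\le\sigma\qquad(0\le t\le1).
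\end{equation}
Then $\delta(t):=\min_{|s|\le\eta^3}|\Phi_x(t,s)-\Phi_z(t,0)|\le e^{-a/q}$ for all $t\in\Gamma_x$.
\end{proposition}

\begin{proof}
Near $x_*$ we have $f=G\circ\hat f$, and $D\hat f(\cdot)L$ is close to a fixed invertible matrix. So there is a fixed $t_*\in(0,1)$ such that, for $t\le t_*$, the image of $\{|s|\le\eta^3\}$ under $\hat\Phi_x(t,\cdot)$ contains the ball of radius $c\eta^3\ge\sigma$ about $\hat\Phi_x(t,0)$, and $f=G\circ\hat f$ at all points involved. Thus $\delta=0$ on $[0,t_*]$.

\smallskip
\emph{Claim. Let $a\le k\le b$ and $t_*\le t_0\le1$. If $\delta\le e^{-k}$ on $\Gamma_x\cap[0,t_0]$, then $\delta\le e^{-k/q}$ on $\Gamma_x\cap[0,t_0+y_k/2]$.}
\smallskip

Write $y=y_k$. Since $a$ is large, $y\le\min\{t_*,1/12\}$. Let $\Psi(\zeta,w)$ and $\Xi(\zeta)$ be the Taylor polynomials of degree $k-1$ of $\Phi_x(t_0+y\zeta,yw)$ and $\Phi_z(t_0+y\zeta,0)$. Fact \ref{f:taylor} applies to both. By \eqref{close}, $|\Psi(\zeta,0)-\Xi(\zeta)|\le2\sigma$ on $[-1,0]$. Lemma \ref{l:two} with $J\equiv1$, applied to $\Psi(2\zeta,0)-\Xi(2\zeta)$, yields
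\begin{equation}\label{eta5}
|\Psi(\zeta,0)-\Xi(\zeta)|\le\eta^5\qquad(\zeta\in\C,\ |\zeta|\le1).
\end{equation}

On the unit disc let $A(\zeta)=\partial_w\hat\Psi(\zeta,0)$ and $J=\det A$. Cauchy's estimate gives $\|A\|\le1$, so $|J|\le1$. If $t=t_0+y\zeta\in\Gamma_x$, then
\begin{equation}\label{Jbig}
|J(\zeta)|\ge y^r|J_x(t)|-C4^{-k}\ge\tau^{r+m}=\eta^\theta .
\end{equation}

For $\zeta\in\Omega=\{|J|>\eta\}$ we have $\|A(\zeta)^{-1}\|\le C/\eta$. On the complex polydisc $|w|\le\eta^2$ the mapping
\[
w\mapsto w-A(\zeta)^{-1}\bigl(\hat\Psi(\zeta,w)-\hat\Xi(\zeta)\bigr)
\]
has Lipschitz constant at most $C\eta\le\frac12$. By \eqref{eta5} it moves $0$ by at most $C\eta^4$. So it has a unique fixed point $w(\zeta)$, which is holomorphic on $\Omega$, real for real $\zeta$, and satisfies $|w(\zeta)|\le\eta^3$. Moreover,
\begin{equation}\label{inverse}
|w-w(\zeta)|\le C\eta^{-1}|\Psi(\zeta,w)-\Xi(\zeta)|\qquad(|w|\le\eta^2).
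\end{equation}

Put $\Delta(\zeta)=\Psi(\zeta,w(\zeta))-\Xi(\zeta)$, so that $|\Delta|\le1$ on $\Omega$, and put
\[
S=\{\zeta\in[-\tfrac12,0]\mid t_0+y\zeta\in\Gamma_x\}.
\]
Then $|S|\ge\frac18$ by Lemma \ref{l:good}, and $S\subset\Omega$ by \eqref{Jbig}. Let $\zeta\in S$. As $\eta^3/y\le\eta^2$, the hypothesis of the Claim gives $w$ with $|w|\le\eta^2$ and $|\Psi(\zeta,w)-\Xi(\zeta)|\le3e^{-k}$. By \eqref{inverse}, $|\Delta(\zeta)|\le C\eta^{-1}e^{-k}\le e^{-k/2}$.

Now let $0\le\zeta\le\frac12$ and $t=t_0+y\zeta\in\Gamma_x$. By \eqref{Jbig} and Lemma \ref{l:two}, $|\Delta(\zeta)|\le e^{-\theta k/2}$. Taking $s=yw(\zeta)$ we get $\delta(t)\le e^{-\theta k/2}+2\cdot4^{-k}\le e^{-k/q}$. The Claim is proved.

Let $p$ be the largest integer with $aq^p\le b$. Starting from $t_*$, apply the Claim successively with $k=aq^p,aq^{p-1},\dots,a$. The total advance available is
\[
\sum_{i=0}^p\frac1{200\beta\lambda_{aq^i}}\ge\frac1{200\beta q}\sum_{k=a}^b\frac1{k\lambda_k}\ge1 ,
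\]
so all of $\Gamma_x$ is reached.
\end{proof}

\section{Dimension of the image under condition (T)}\label{s:main}

We now combine the two preceding sections. Recall that the lower box dimension of a bounded set is $\liminf_{\varepsilon\to0}\log n(\varepsilon)/\log(1/\varepsilon)$, where $n(\varepsilon)$ is the least number of closed cubes of side $\varepsilon$ covering it. It is unchanged by taking the closure and it dominates the Hausdorff dimension.

\begin{theorem}\label{thm:main}
Let $M$ satisfy \eqref{T}, let $E$ be any Banach space, and let $f:U\to\R^\kappa$ of class $C^M$ satisfy \eqref{rank}. Then every $x_0\in U$ has a neighbourhood $V$ such that $\overline{f(V)}$ is compact and has lower box dimension at most $r$.
\end{theorem}

\begin{proof}
If $(\lambda_k)$ is bounded, replace it by $\log(k+e)$; this enlarges the class and keeps \eqref{T}. After translating and rescaling, $x_0=0$ and $f$ has the bound $(\frac14,\beta)$ on $2B$. We take $V=B$. We may assume that $r$ is the maximal rank on $B$ and that $r\ge1$. This is the setting of Section \ref{s:prop}. Fix a pair $(a,b)$ with $a$ large and put $d=\lfloor a^{r/(r+1)}\rfloor$.

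Let $x\in B$. For each $I$, Lemma \ref{l:siegel} gives $P_I$ satisfying \eqref{normal} such that $P_I\circ f_I$ vanishes to order $a$ at $x$. We show that
\begin{equation}\label{small}
|P_I(f_I(z))|\le e^{-ca}\qquad\text{for every $z\in B$ satisfying \eqref{close}.}
\end{equation}

Let $\|h\|\le3y_a$ and let $T$ be the Taylor polynomial of degree $a-1$ of $\xi\mapsto f(x+\xi h)$. Then $P_I\circ T_I$ vanishes to order $a$ at $0$ and is bounded by $C^d$ for $|\xi|\le4$. The Schwarz lemma and Fact \ref{f:taylor} give
\begin{equation}\label{ball}
|P_I(f_I(x+h))|\le C^d4^{-a}\qquad(\|h\|\le3y_a).
\end{equation}
For $1-y_a/2\le t\le1$ and $|s|\le\eta^3$, the point $\Phi_x(t,s)$ has the form $f(x+h)$ with such an $h$. By Proposition \ref{prop:compare},
\[
|P_I(\Phi_z(t,0)_I)|\le C^de^{-a/q}\qquad\bigl(t\in\Gamma_x\cap[1-y_a/2,1]\bigr).
\]
Let $\Xi$ be the Taylor polynomial of degree $a-1$ of $\zeta\mapsto\Phi_z(1+y_a\zeta,0)$. By Fact \ref{f:taylor} and Lemma \ref{l:good}, the same bound holds for $P_I\circ\Xi_I$ on a compact subset of $[-\frac12,0]$ of measure at least $\frac18$. Apply Lemma \ref{l:two}, with $J\equiv1$, to $3^{-(r+1)d}P_I\circ\Xi_I$. Since $\Xi(0)=f(z)$, we get $|P_I(f_I(z))|\le C^de^{-\theta a/q}$. As $d=o(a)$, \eqref{small} follows.

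The curves $\Phi_x(\cdot,0)$, $x\in B$, are bounded by $1$ and $1$-Lipschitz on $[0,1]$. Hence $B$ splits into at most $\exp(C/\sigma)=\exp(a^{o(1)})$ classes, within each of which \eqref{close} holds. By \eqref{small} and Lemma \ref{l:cover}, the image of each class is covered by $Cd^\kappa\varepsilon^{-r}$ cubes of side
\[
\varepsilon=Ce^{-ca/d}\le C\exp\bigl(-ca^{1/(r+1)}\bigr).
\]
In total $f(B)$ is covered by $\varepsilon^{-r-o(1)}$ such cubes. It remains to let $a\to\infty$.
\end{proof}

\begin{remark}
For analytic $f$, Section \ref{s:prop} can be bypassed. Estimate \eqref{ball} then holds on a fixed ball about $x_0$ for every $a$, and Lemma \ref{l:cover} covers the image of this ball by $C\varepsilon^{-r}\log^{r\kappa}(1/\varepsilon)$ cubes for all small $\varepsilon$.
\end{remark}

\section{Mappings of rank one}\label{s:one}

In this section we assume only \eqref{Q} and use the fact that quasianalytic curves cannot branch.

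An \emph{arc} is a nonconstant germ $\gamma:(\R,0)\to\R^\kappa$ of class $\mathcal Q$. Its \emph{halves} are the germs of $\gamma(t)$ and $\gamma(-t)$, $t\ge0$, taken up to increasing continuous reparametrization. The arc is a \emph{fold} if its halves coincide; then $\gamma'(0)=0$.

\begin{lemma}\label{l:branch}
If two arcs that are not folds have a common half, then their other halves coincide.
\end{lemma}

\begin{proof}
We may assume that the halves $t\ge0$ of $\gamma_1,\gamma_2$ coincide. Choose a coordinate that is nonconstant there. After subtracting a constant and changing its sign, Fact \ref{f:qa} allows us to reparametrize increasingly so that this coordinate of $\gamma_j$ is $t^{m_j}$. Write $m_1/m_2=n_1/n_2$ in lowest terms. Then $\gamma_1(t^{n_2})=\gamma_2(t^{n_1})$ for small $t\ge0$, hence for small $t$ of both signs. If $n_1$ were even, then $n_2$ would be odd and $\gamma_1$ would be a fold. So $n_1$ is odd, and likewise $n_2$. The identity for $t<0$ now gives the assertion.
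\end{proof}

\begin{theorem}\label{thm:one}
Let $M$ satisfy \eqref{Q}, let $E$ be any Banach space, and let $f:U\to\R^\kappa$ of class $C^M$ have rank at most one. Then every point has a neighbourhood whose image lies on a compact curve of finite length.
\end{theorem}

\begin{proof}
Call a curve \emph{admissible} if it is parametrized by arc length on an open interval and its germ at each point is a reparametrized arc that is not a fold. By Lemma \ref{l:branch}, two admissible curves agreeing on a subinterval agree wherever both are defined. So each has a unique maximal admissible extension.

Let $V$ be a ball about the given point on which $Df$ is bounded, and let $\Lambda$ bound the lengths of the images of segments in $V$. We may assume that $Df(x_*)e\ne0$ for some $x_*\in V$, $e\in E$. Parametrize $t\mapsto f(x_*+te)$ near $0$ by arc length from $0$. Let $\chi$ be the maximal admissible extension of this curve, continued by continuity to the closure $Y$ of its domain. By Fact \ref{f:rank}, $f=\chi\circ h$ near $x_*$, with $h$ continuous and $h(x_*)=0$.

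Let $x\in V$ and $\gamma(t)=f(x_*+t(x-x_*))$, $0\le t\le1$. If $\gamma$ is not constant, $\gamma'$ has finitely many zeros. The folds of $\gamma$ then cut $(0,1)$ into finitely many open pieces, each admissible when parametrized by arc length. Up to orientation, the first piece shares a subarc with $\chi$, and each later piece shares a subarc with its predecessor. By induction and maximality, $\gamma=\chi\circ\varphi$, where $\varphi:[0,1]\to Y$ is continuous, $\varphi(0)=0$, and the variation of $\varphi$ is the length of $\gamma$. Hence $f(V)\subset\chi(Y\cap[-\Lambda,\Lambda])$.
\end{proof}

\section{Functional independence without condition (T)}\label{s:counter}

Here we show that neither \eqref{T} nor \eqref{Q} can be weakened. The example of rank two is a multivalued function of two functions $u,v$, which takes different branches on different components of $\{u<0\}$. Systems of disjoint cells also underlie the examples in \cite{Kaufman,Bates93}.

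Let $E=\ell_2$, with orthonormal basis $e_i$ indexed by pairs $i=(\ell,j)$ of positive integers. Put $\rho_i=2^{-\ell}$ and $p_i=\rho_ie_i$. The closed balls of radius $2\rho_i/3$ about the points $p_i$ are disjoint. Let $B_i$ be the open ball of radius $\rho_i/2$ about $p_i$. The continuous polynomial
\[
u(x)=\sum_ix_i^2\bigl(\|x-p_i\|^2-\rho_i^2/16\bigr)
\]
satisfies $u(0)=0$ and $u(p_i)=-t_\ell$, where $t_\ell=2^{-4\ell-4}$. Moreover,
\begin{equation}\label{neg}
\{u\le0\}\subset\{0\}\cup\bigcup_iB_i .
\end{equation}

\begin{lemma}\label{l:v}
Let $\lambda_k\to\infty$. There are positive $\varepsilon_\ell\to0$ with the following property. Let $\alpha_{(\ell,j)}\in[0,\varepsilon_\ell]$ and $\alpha(x)=\sum_i\alpha_i\mathbf 1_{B_i}(x)$. Then some $v:B\to\R$ has the bound $(1,1)$ everywhere, vanishes at all $p_i$, and satisfies $|v-\alpha|\le|u|$ on $B$.
\end{lemma}

\begin{proof}
Put $q_i=\rho_i^2/4-\|x-p_i\|^2$ and $R_i=q_i^2+x_i^2u^2$. In the shell $\rho_i/3\le\|x-p_i\|\le2\rho_i/3$ all terms of $u$ are nonnegative and $x_i\ge\rho_i/3$, so $u\ge c\rho_i^4$. Outside it $|q_i|\ge\rho_i^2/8$. Thus $R_i\ge c_\ell>0$ on $E$. The functions
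\[
\chi_i=\tfrac12\bigl(1+q_i/\sqrt{R_i}\bigr)\qquad\text{satisfy}\qquad|\chi_i-\mathbf 1_{B_i}|\le x_i^2u^2/c_\ell .
\]
Define $v=\sum_\ell v_\ell$, where $v_\ell=(1+u/t_\ell)\sum_j\alpha_{(\ell,j)}\chi_{(\ell,j)}$. At $p_i$ the term of index $i$ vanishes because of the first factor, and the other $\chi_{i'}$ vanish by the last inequality. Further,
\[
|v-\alpha|\le\sum_i\varepsilon_\ell\Bigl(1+\frac{|u|}{t_\ell}\Bigr)\frac{x_i^2u^2}{c_\ell}+\sum_i\varepsilon_\ell\frac{|u|}{t_\ell}\mathbf 1_{B_i}\le|u|
\]
on $B$, if each $\varepsilon_\ell$ is small enough.

To estimate derivatives, fix $\ell$ and extend the polynomials to the complexification of $E$. For small $\delta>0$, independent of $j$, the following hold on the complex $\delta$-neighbourhood $W$ of $B$. First, $\re R_i\ge c_\ell/2$, so the $\chi_i$ are holomorphic and uniformly bounded. Second, $|x_i|\le\delta$ implies $\re q_i\le-\rho_i^2/2$, and then
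\[
|\chi_i|=\frac{|x_iu|^2}{2|\sqrt{R_i}|\,|\sqrt{R_i}-q_i|}\le C_\ell|x_i|^2 .
\]
For $|x_i|>\delta$ a bound of this form is trivial. So $\sum_j|\chi_{(\ell,j)}|$ is bounded on $W$, and $v_\ell$ is holomorphic there with $|v_\ell|\le C_\ell\varepsilon_\ell$. Cauchy's estimates and $M_k^{1/k}\to\infty$ give $v_\ell$ the bound $(C'_\ell\varepsilon_\ell,1)$ on $B$. It suffices to require also $C_\ell'\varepsilon_\ell\le2^{-\ell}$.
\end{proof}

Consider the Cantor set
\[
\mathcal A=\Bigl\{\alpha=\frac\pi2\sum_{n\ge1}\omega_n(\alpha)16^{-n}\ \Big|\ \omega_n(\alpha)\in\{0,1\}\Bigr\}
\]
and the function $T(\zeta)=(2\cosh\zeta-1)/(2\cosh\zeta+1)$. We have $T(\zeta)\in(-\infty,0]\cup\{\infty\}$ only if $\cosh\zeta\in[-\frac12,\frac12]$, which forces $\re\zeta=0$. So the principal argument $\Arg T$ is harmonic off the imaginary axis. It vanishes on $\R$.

\begin{lemma}\label{l:theta}
For $\alpha\in\mathcal A$ and $n\ge1$ the function
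\[
\Theta_{n,\alpha}(z)=\Arg T(16^nz)+2\pi\,\omega_n(\alpha)\mathbf 1_{\{\re z<0\}}\qquad(\re z\neq0)
\]
extends harmonically across the gap $\{\re z=0,\ |\im z-\alpha|<16^{-n}/3\}$, and $|\Theta_{n,\alpha}|\le3\pi$.
\end{lemma}

\begin{proof}
On the gap, $16^n\im z$ differs from $\frac\pi2\omega_n(\alpha)$, modulo $2\pi$, by less than $\frac\pi{30}+\frac13<\frac\pi6$. If $\omega_n(\alpha)=0$, then $T(16^nz)>0$ there. If $\omega_n(\alpha)=1$, then $T(16^nz)<0$ there, and nearby its imaginary part has the sign of $\re z$. In both cases $\Theta_{n,\alpha}$ extends as a continuous branch of the argument.
\end{proof}

The next lemma is the only place where the failure of \eqref{T} is used in full. It switches on the $n$-th branch at a cost that is only linear in $n$.

\begin{lemma}\label{l:cut}
Suppose that \eqref{T} fails. Then $\lambda_k\to\infty$, and there are $A>0$ and smooth $\varphi_n:\R\to\R$ such that $\varphi_n(t)\to1$ for each $t<0$ and the following holds. For all large $n$ and all $\alpha\in\mathcal A$, the function
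\[
G_{n,\alpha}(z)=\varphi_n(\re z)\,\Theta_{n,\alpha}(z)
\]
has the bound $(n,A)$ at every $z\in\C=\R^2$ with $|\im z-\alpha|\le|\re z|$.
\end{lemma}

\begin{proof}
The sum of $1/(j\lambda_j)$ over $\log k\le j\le k$ tends to $0$ and is at least $(1-o(1))\log k/\lambda_k$. So $\lambda_k\ge\log k$ for large $k$. Consequently, for large $R$,
\begin{equation}\label{absorb}
R^k\le R^{\exp R}M_k\qquad(k\ge0).
\end{equation}

Let $\nu=\lfloor\log\log\log n\rfloor$ and $K=\lfloor\exp\exp\exp n\rfloor$. Put $d_j=\nu^{-2}$ for $1\le j\le\nu$, $d_j=1/(j\lambda_j)$ for $\nu<j\le K$, and $\delta=\sum_jd_j\ge1/\nu$. A bounded number of ranges $[k,e^k]$ with $k\ge\nu$ cover the integers from $\nu$ to $K$. Hence $\delta\to0$ as $n\to\infty$.

As in \cite[Theorem 1.3.5]{Hor}, let $\psi$ be the convolution of $\mathbf 1_{(-\infty,-3\delta]}$ with all the kernels $d_j^{-1}\mathbf 1_{[0,d_j]}$. Then $0\le\psi\le1$, $\psi=1$ on $(-\infty,-3\delta]$, $\psi=0$ on $[-2\delta,\infty)$, and $\|\psi^{(k)}\|_\infty\le2^k/(d_1\cdots d_k)$ for $k\le K$. Let $\varphi_n=\psi*g$, where $g$ is the centred Gaussian density of variance $1/K$. Then $\varphi_n(t)\to1$ for $t<0$. Since $\|g^{(j)}\|_1\le(K^jj!)^{1/2}\le(K+j)!/K!$, we get
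\begin{equation}\label{phi}
\|\varphi_n^{(k)}\|_\infty\le\nu^{2\nu}2^kk!\,M_k\qquad\text{for all }k\ge0 .
\end{equation}

Suppose first that $\re z<-\delta$. Then $\Theta_{n,\alpha}$ is harmonic and bounded by $3\pi$ in the disc of radius $1/\nu$ about $z$, so $\|D^k\Theta_{n,\alpha}(z)\|\le C^{k+1}k!\,\nu^k$. By \eqref{absorb}, \eqref{phi} and Fact \ref{f:calc}, $G_{n,\alpha}$ has the bound $(C\nu^{2\nu+\exp\nu},C)$ at $z$. Here $\nu^{2\nu+\exp\nu}=o(n)$.

Suppose now that $\re z\ge-\delta$, and put $R=16^n$. The distance from $z$ to the part of the imaginary axis outside the gap is at least $\max\{|\re z|,\frac1{3R}-|\re z|\}\ge\frac1{6R}$. So $\|D^k\Theta_{n,\alpha}(z)\|\le C^{k+1}k!\,R^k$. The function $\varphi_n$ is entire, and for complex $w$ with $|w-\re z|\le\delta/4$,
\[
|\varphi_n(w)|\le\exp\bigl(\tfrac K2(\im w)^2-\tfrac K2(\re w+2\delta)^2\bigr)\le e^{-K\delta^2/4}.
\]
Using Cauchy's estimates, $1/\delta\le\nu\le R$ and \eqref{absorb}, we obtain
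\[
\|D^kG_{n,\alpha}(z)\|\le C^{k+1}k!\,M_k\cdot R^{\exp R}e^{-K/(4\nu^2)} .
\]
By the choice of $K$, the factor $R^{\exp R}e^{-K/(4\nu^2)}$ tends to $0$.
\end{proof}

\begin{theorem}\label{thm:counter}
Let $\kappa\ge1$ and let $B$ be the unit ball of $\ell_2$. Assume that
\begin{enumerate}
\item \eqref{Q} fails and $r=1$, or
\item \eqref{T} fails and $r=2$.
\end{enumerate}
Then there is $f:B\to\R^\kappa$ of class $C^M$, of rank at most $r$ everywhere, such that $\overline{f(V)}$ is a neighbourhood of $f(0)$ for every neighbourhood $V\subset B$ of $0$.
\end{theorem}

\begin{proof}
In both cases we arrange that $f(0)=0$ and that, for each $\ell$, the closure of $\{f(p_{(\ell,j)})\mid j\ge1\}$ is a neighbourhood of $0$. This suffices, since $\|p_{(\ell,j)}\|=2^{-\ell}$.

(1) The class $C^M(\R)$ contains a nonzero, nonnegative function with compact support \cite[Section 1.3]{Hor}. Translating and integrating it, we get $\varphi\in C^M(\R)$ which is positive on $(-\infty,0)$ and zero on $[0,\infty)$. For each $\ell$ let $(b_{(\ell,j)})_j$ be dense in $[-1,1]^\kappa$. Put $f=(\varphi\circ u)\,b_i$ on $B_i$, and $f=0$ elsewhere.

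By \eqref{neg}, near each $x\ne0$ the mapping $f$ is $\varphi\circ u$ times a constant vector of norm at most $1$. Since $\varphi\circ u$ is flat at $0$, $f$ is smooth and flat there. So $f$ is of class $C^M$ and has rank at most one. Finally, $f(p_i)=\varphi(-t_\ell)b_i$.

(2) For each $\ell$ choose $(\alpha_{(\ell,j)})_j$ dense in $\mathcal A\cap[0,\varepsilon_\ell]$. Take $\alpha(\cdot)$ and $v$ from Lemma \ref{l:v}, and let $z=(u,v):B\to\R^2=\C$. Let $w_n$ run periodically through the $2\kappa$ signed unit coordinate vectors of $\R^\kappa$. For a large $n_0$ put
\[
f(x)=\sum_{n\ge n_0}n^{-3}\,G_{n,\alpha(x)}(z(x))\,w_n .
\]

Although $\alpha(\cdot)$ is discontinuous, for fixed $n$ and $x$ we have
\[
G_{n,\alpha(x')}(z(x'))=G_{n,\alpha(x)}(z(x'))\qquad\text{for $x'$ near $x$.}
\]
Indeed, if $u(x)>0$, this holds because $G_{n,\alpha}$ does not depend on $\alpha$ in the right half-plane. If $u(x)\le0$ and $x\ne0$, then $\alpha(\cdot)$ is constant near $x$ by \eqref{neg}. If $x=0$, then $\alpha(x')\to0$ as $x'\to0$, so $\omega_n(\alpha(x'))=0$ near $0$.

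Thus every partial sum is locally a smooth function of $z$ and has rank at most two. By Lemmas \ref{l:v} and \ref{l:cut} and Fact \ref{f:calc}, the $n$-th term has the bound $(n^{-2},A')$ on $B$, with $A'$ independent of $n$. Hence $f$ is of class $C^M$. The series converges in $C^1$, so $\rank Df\le2$.

We have $z(0)=0$, $\alpha(0)=0$ and $z(p_i)=-t_\ell$. Therefore $f(0)=0$ and
\[
f(p_i)=\sum_{n\ge n_0}c_n\,\omega_n(\alpha_i)\,w_n,\qquad c_n=2\pi n^{-3}\varphi_n(-t_\ell)\sim2\pi n^{-3}.
\]
Fix $\ell$. The sum is a continuous function of $\alpha_i\in\mathcal A$. So for large $N$ the closure of $\{f(p_{(\ell,j)})\}_j$ contains all subsums of $\sum_{n\ge N}c_nw_n$. For large $N$, each $c_n$ with $n\ge N$ is positive and smaller than the sum of the later coefficients in its residue class modulo $2\kappa$. By the greedy algorithm, the subsums of the coefficients in each residue class fill an interval $[0,c]$ with $c>0$. Hence the closure contains a cube centred at $0$.
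\end{proof}

\begin{remark}
Composing with a quotient mapping transfers these examples to every Banach space that has $\ell_2$ as a quotient. We do not determine the threshold for other individual spaces, such as $c_0$.
\end{remark}

\section{The Jacobian criterion}\label{s:crit}

We first locate the boundary drawn by \eqref{T} and check that it differs from \eqref{Q}.

\begin{example}
Let $\Lambda(t)=1$ for $t\le e$ and $\Lambda(t)=\log t\cdot\Lambda(\log t)$ for $t>e$. Thus $\Lambda(t)$ is the product of all iterated logarithms of $t$ that exceed $1$. Differentiation in $x$ shows that
\[
\int_x^{e^x}\frac{dt}{t\Lambda(t)}=1\qquad(x\ge1).
\]
So $\lambda_k=\Lambda(k)$ satisfies \eqref{T}, as does every weight with $\lambda_k=O(\Lambda(k))$. This covers the analytic class and Denjoy's classes, in which $\lambda_k$ is comparable to a product $\log k\cdot\log\log k\cdots$ with a fixed number of factors.

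Now let $\log^*k$ be the number of logarithms needed to bring $k$ down to at most $1$, and let $\lambda_k=\Lambda(k)(1+\log^*k)$. The sum of $1/(k\lambda_k)$ over $\{k\mid\log^*k=j\}$ is comparable to $1/j$. Hence \eqref{Q} holds and \eqref{T} fails.
\end{example}

We can now answer the question of the Introduction.

\begin{corollary}
For a weight $M$ and an integer $\kappa\ge2$ the following are equivalent.
\begin{enumerate}
\item On every open subset of every Banach space, any $\kappa$ functions of class $C^M$ with everywhere linearly dependent derivatives are functionally dependent at each point.
\item The same holds in $\ell_2$.
\item $M$ satisfies \eqref{Q} if $\kappa=2$, and $M$ satisfies \eqref{T} if $\kappa\ge3$.
\end{enumerate}
When these conditions hold, the function $F$ of Definition \ref{def:dep} can be taken in $C^\infty(\R^\kappa)$.
\end{corollary}

\begin{proof}
Assume (3). By Theorem \ref{thm:one} or Theorem \ref{thm:main}, each point has a neighbourhood $V$ such that $\overline{f(V)}$ is nowhere dense. Every closed subset of $\R^\kappa$ is the zero set of a $C^\infty$ function, so (1) and the last assertion follow. Clearly (1) implies (2).

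If (3) fails, Theorem \ref{thm:counter} gives a mapping $f$ of rank less than $\kappa$ such that every continuous $F$ with $F\circ f=0$ near $0$ vanishes identically near $f(0)$. So (2) fails.
\end{proof}

Finally, covering a separable space by countably many of the neighbourhoods from Theorem \ref{thm:main} shows that Bates's surjections have no analytic counterpart.

\begin{corollary}
If $E$ is separable and $f:U\to\R^\kappa$ satisfies \eqref{rank} and is real-analytic, or of class $C^M$ with \eqref{T}, then $f(U)$ has Hausdorff dimension at most $r$.
\end{corollary}

\end{document}
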